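# Phase-Field Approximation of Elastic Designs with Local Stress Constraints: Existence and Convergence in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burger and Stainko relaxed mass minimization under local stress constraints to a phase-field problem with interface width $\epsilon$, in which Hooke's law holds only up to an error $(1-\rho)/\beta$. We prove that this relaxation, without its auxiliary boundary condition on the density $\rho$, converges to the perimeter-penalized elastic problem itself. The same holds for its finite element discretization with mesh size $h$. The results apply in every dimension $d\ge2$, to polyhedral design domains and compact convex stress constraints. Limit designs have finite perimeter and may contain traction-free cracks, and an optimal one exists whenever the constraints can be met.

We obtain $\Gamma$-convergence when $\beta/\epsilon\to\infty$, the load is approached from below, and $\epsilon$ and $h/\epsilon$ lie under a threshold depending on $\beta/\epsilon$ and on the load factor. This threshold is not explicit. Compactness and the lower bound need only $h\ll\epsilon\ll\beta$. Hooke's law can be lost in the limit if $\beta/\epsilon$ stays bounded.

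**Keywords:** Topology Optimization, Local Stress Constraints, Phase-Field Methods, $\Gamma$-Convergence, Functions of Bounded Deformation.

**AMS Subject Classification:** 74P05, 74P15, 49J45, 49Q20, 74S05.

## 1 Introduction

A basic task of structural optimization is to find the lightest elastic body that carries a given load without exceeding a stress limit anywhere. The constraint is pointwise, it disappears together with the material, and the stress reacts to arbitrarily small changes of the boundary. Computations therefore rely on relaxations (cf. [12, 15]), and one has to ask which problem these relaxations solve in the limit.

Building on a reformulation by Stolpe and Svanberg [20], Burger and Stainko [10] proposed to minimize

$$
M_\epsilon(\rho)=\gamma\int_\Omega\rho\,dx+P^\epsilon(\rho),\qquad
P^\epsilon(\rho)=\int_\Omega\Big(\frac\epsilon2|\nabla\rho|^2+\frac1\epsilon W(\rho)\Big)dx,
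$$

with $W(r)=r(1-r)$. The density $\rho$, a displacement $u$ and an equilibrated stress $s$ are coupled by

$$
s\in\rho K,\qquad \beta\,|\mathbf C e(u)-s|_\infty\le1-\rho .\tag{1.1}
$$

Here $K$ is the set of allowed stresses, $\mathbf C$ is the elasticity tensor, $e(u)$ is the strain, and $|\cdot|_\infty$ is the largest entry in modulus. All constraints are convex. They are linear if the bounds on stress and displacement are polyhedral.

In [10] the relaxed problem is shown to be solvable, and convergence as $\epsilon\to0$ is expected by analogy with the Modica–Mortola theorem [19]. Three questions remain. The usual recovery sequences change the shape and do not respect a pointwise stress bound. A fixed $\beta$ bounds the strain in the void, a restriction absent from the original problem. Finally, the discretization has to be controlled together with both limits.

We answer these questions for polyhedral domains in any dimension and compact convex $K$. The main results are as follows.

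- If $h\ll\epsilon\ll\beta$, then feasible points of bounded cost subconverge to a 0–1 design that satisfies Hooke's law, equilibrium and the stress bound exactly. Voids may collapse to cracks, and these are traction-free (Theorem 3.2).
- Every such design is a limit of feasible finite element designs at a slightly reduced load (Theorem 4.3). No regularity beyond finite surface area is assumed.
- The sharp-interface problem has a solution if it is feasible. Global minimizers of the discrete problems subconverge to a solution, provided the load factor tends to one from below and $\beta/\epsilon\to\infty$ sufficiently slowly relative to $\epsilon\to0$ and $h/\epsilon\to0$ (Theorem 5.1).

The phase-field approach to design goes back to Bourdin and Chambolle [8]. Sharp-interface limits without pointwise stress constraints were proved by Blank, Garcke, Hecht and Rupprecht [7] and by Almi and Stefanelli [1]. Optimality conditions for a phase-field model with a stress constraint are derived in [5]. The double counting of collapsed voids is due to Braides, Chambolle and Solci [9], and in linear elasticity to Crismale and Friedrich [14]. In those two papers the displacement is a free variable of an energy. Here it must solve the equilibrium equations with bounded stress, which affects both halves of the proof.

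For the lower bound, we separate the two sides of a limit crack by a surface lying almost entirely in the void. This idea comes from the jump transfer of Francfort and Larsen [17], which Friedrich and Solombrino [18] extended to plane elasticity with square integrable strains. Our strains are small only in $L^1$, and we give a direct argument. For the upper bound, we open the cracks and reroute the stress with an arbitrarily small increase of its maximum.

Section 2 states the problems and the tools. Sections 3 and 4 prove the lower and the upper bound. Section 5 derives existence and convergence and discusses the parameters.

## 2 Formulation of Constraints

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, and write $\mathcal H=\mathcal H^{d-1}$. We make the following assumptions throughout.

- $\Gamma_D,\Gamma_N\subset\partial\Omega$ are nonempty finite unions of closed $(d-1)$-simplices, with $\mathcal H(\Gamma_D\cap\Gamma_N)=0$.
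- The traction $\mathbf t\in L^\infty(\Gamma_N;\mathbb R^d)$ is nonzero a.e.
- $\mathbf C$ is constant, symmetric and positive definite on symmetric matrices, and $\gamma\ge0$.
- $K$ is a compact convex set of symmetric matrices with $0$ in its interior.
- The set $U\subset\mathbb R^d$ of allowed displacements is compact and convex, and contains $0$.

This covers the total stress constraints of [10] and the plane stress von Mises criterion. A pressure-insensitive criterion must be supplemented by a bound on the pressure.

Let $\mathcal V$ be the space of Lipschitz vector fields on $\overline\Omega$ that vanish on $\Gamma_D$. A bounded symmetric field $s$ *carries the load* $\lambda\mathbf t$ if

$$
\int_\Omega s:e(v)\,dx=\lambda\int_{\Gamma_N}\mathbf t\cdot v\,d\mathcal H\qquad\forall\,v\in\mathcal V .\tag{2.1}
$$

### 2.1 The Sharp-Interface Problem

We use standard notation for sets of finite perimeter [4] and for $SBD$ [2]. In particular, $E^1$ is the set of points of density one, $\partial^*E$ the reduced boundary and $J_u$ the jump set.

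Let $E\subset\Omega$ have finite perimeter, and let $u\in SBD(\Omega)$ vanish off $E$, with $\mathcal H(J_u)<\infty$. The interior cracks and the detached part of the support are

$$
\Gamma_c=J_u\cap E^1,\qquad \Gamma_b=\{x\in\Gamma_D:\operatorname{tr}u(x)\ne0\},\qquad\Gamma=\Gamma_c\cup\Gamma_b .
$$

We call $(E,u)$ an *admissible design* if, with $s=\mathbf Ce(u)$,

$$
u\in U\text{ and }s\in K\text{ a.e.},\qquad s\text{ carries }\mathbf t,\qquad s\nu=0\ \ \mathcal H\text{-a.e. on }\Gamma .\tag{2.2}
$$

Here $s\nu$ is the normal trace, see (T) below. Since $s=0$ off $E$, the free boundary of $E$ is traction-free by (2.1). For a smooth design without cracks, (2.2) is the usual weak form of the original constraints. The cost is

$$
J(E,u)=\gamma|E|+c_W\big(P(E;\Omega)+2\mathcal H(\Gamma_c)+\mathcal H(\Gamma_b)\big),\qquad c_W=\int_0^1\!\sqrt{2W}=\frac{\sqrt2\,\pi}{8}.
$$

### 2.2 The Relaxed and Discretized Problems

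Let $\epsilon,\beta>0$ and $\lambda\in(0,1]$. Problem $\mathcal P(\epsilon,\beta,\lambda,0)$ is to minimize $M_\epsilon(\rho)$ over $\rho\in H^1(\Omega;[0,1])$, $u\in H^1(\Omega;U)$ and bounded symmetric $s$. The constraints are $u=0$ on $\Gamma_D$, (1.1) and (2.1). This is problem (3.1) of [10] at the load $\lambda\mathbf t$, except that we omit the auxiliary condition $\rho=1$ on $\Gamma_N$.

For $h>0$ we take simplicial meshes of size at most $h$ that resolve $\Gamma_D$ and have a fixed shape-regularity constant. In $\mathcal P(\epsilon,\beta,\lambda,h)$, the fields $\rho$, $u$ and the test functions in (2.1) are continuous and piecewise affine, and $s$ is piecewise constant. In (1.1), $\rho$ is replaced by its elementwise mean $\bar\rho$. This is the discretization of [10, Section 4]. For $h=0$ we set $\bar\rho=\rho$.

We say that feasible points *converge to* $(E,u)$ if $\rho_n\to1_E$ and $\rho_nu_n\to u$ in $L^1(\Omega)$.

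### 2.3 Auxiliary Results

We write $\vartheta_r$ for a smooth radial mollifier supported in $B_r$, and $d'=d/(d-1)$. Four known facts will be used.

**(T) Normal traces** [3]. A bounded divergence-free field $s$ has a normal trace on every oriented rectifiable set, including $\partial\Omega$ with the inner normal. At $\mathcal H$-a.e. point $x$ of the set, the Gauss–Green formula gives

$$
\lim_{r\to0}\int_{y\cdot\nu>0}s(x+ry)\nabla\varphi(y)\,dy=-(s\nu)(x)\int_{\nu^\perp}\varphi\,d\mathcal H\qquad\forall\,\varphi\in C_c^\infty(\mathbb R^d).
$$

**(KP) Korn–Poincaré inequality** [21]. On a bounded connected Lipschitz domain $D$, each $v$ admits an infinitesimal rigid motion $a$ with $\|v-a\|_{L^{d'}(D)}\le C\|e(v)\|_{L^1(D)}$. One may take for $a$ the $L^2$-projection on a fixed open subset. One may take $a=0$ if $v$ vanishes on a fixed open subset or a fixed flat piece of the boundary. The embedding $BD(D)\subset L^1(D)$ is compact.

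**(HB) Duality.** Let $\ell$ be linear on $\mathcal V$, with $|\ell(v)|\le\int b\,|e(v)|$ for a bounded function $b\ge0$. By the Hahn–Banach theorem, $\ell(v)=\int\tau:e(v)$ for a symmetric field with $|\tau|\le b$.

**(C) Compactness in $SBD$** [6]. Let $u_n\in SBD(\Omega)$ be uniformly bounded, with $\mathcal H(J_{u_n})$ bounded and $e(u_n)$ equi-integrable. Then a subsequence converges in $L^1$ to some $u\in SBD(\Omega)$ with $\mathcal H(J_u)<\infty$, and the strains converge weakly in $L^1$.

## 3 Limits of Relaxed Designs

### 3.1 Separation of the Sides of a Crack

Fix $R=R(d)$ such that each of the half-spaces $\{\pm y_d>0\}$ fills at least a third of $B(x,R)$ for every $x\in B_1$. Put $B=B_{R+2}$. The next lemma compares displacements along segments that miss the jump set, as in [11].

**Lemma 3.1.** *Let $\Sigma_k$ be smooth hypersurfaces, closed in $B$, with $\mathcal H(\Sigma_k)\le N$. Let $w_k:B\setminus\Sigma_k\to\mathbb R^d$ be $C^1$ up to $\Sigma_k$ from both sides. Assume*

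$$
\|e(w_k)\|_{L^1(B\setminus\Sigma_k)}\to0,\qquad w_k\to a\,1_{\{y_d>0\}}\ \text{ in }L^1(B),\qquad a\neq0 .
$$

*Then, along a subsequence, there are sets $A_k\subset B_1$ of finite perimeter with*

$$
1_{A_k}\to1_{\{y_d>0\}}\ \text{ in }L^1(B_1),\qquad \mathcal H\big((B_1\cap\partial^*A_k)\setminus\Sigma_k\big)\to0 .
$$

*If $w_k=0$ on $\{y_d<c_k\}$, then $A_k\subset\{y_d\ge c_k\}$.*

*Proof.* By a diagonal argument it suffices to obtain both limits up to $C\delta$, for a given $\delta>0$. Let $\alpha\in(0,\frac12)$ be a dimensional constant, fixed below.

*Step 1: a threshold.* For $\tau=|a|\alpha^{10j}$, $j\ge1$, the intervals $I_\tau=[\alpha^6\tau,\alpha^{-3}\tau]$ are disjoint. For $p\in\Sigma_k$ and $\omega\in S^{d-1}$, let $g_k(p,\omega)$ count the traces $w_k^\pm(p)$ with $|w_k^\pm(p)\cdot\omega|\in I_\tau$. The sum over $j$ of the integrals of $g_k$ is at most $CN$. Hence we can fix $\tau$ and a subsequence with $\iint g_k\,d\omega\,d\mathcal H\le\delta$. For large $k$, the measure

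$$
\mu_k=\alpha^{-6}\tau^{-1}|e(w_k)|\,dx+\Big(\int g_k\,d\omega\Big)\mathcal H|_{\Sigma_k}
$$

has mass at most $2\delta$. We drop the index $k$.

For $x\in B_1$ and $0<r\le R$, choose $y,z$ independently and uniformly in $B(x,r)$, and put $\omega=(z-y)/|z-y|$. Call the pair *blocked* if $[y,z]$ meets $\Sigma$. Define

$$
V(x,r)=\Pr(\text{blocked}),\qquad F(x,r)=\Pr(|w(y)|\le\tau).
$$

Both functions are locally Lipschitz, and $V=0$ for $r<\operatorname{dist}(x,\Sigma)$. The line through $y$ and $z$ has density at most $Cr^{1-d}$ with respect to the invariant measure on lines. Therefore, for $f,g\ge0$,

$$
\mathbb E\int_{[y,z]}f\le \frac C{r^{d-1}}\int_{B(x,r)}f,\qquad
\mathbb E\sum_{p\in[y,z]\cap\Sigma}g(p,\omega)\le \frac C{r^{d-1}}\int_{\Sigma\cap B(x,r)}\int g\,d\omega\,d\mathcal H.\tag{3.1}
$$

*Step 2: a gap.* We claim that there is $c=c(d)>0$ such that

$$
\mu(B(x,r))\le c\,r^{d-1}\ \text{ and }\ V(x,r)\in[\tfrac1{20},\tfrac1{10}]\quad\Longrightarrow\quad F(x,r)\ne\tfrac12 .\tag{3.2}
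$$

To prove this, divide $w$ by $\tau$. Call a pair *regular* if

- $|w(y)\cdot\omega|\ge\alpha|w(y)|$ and $|w(z)\cdot\omega|\ge\alpha|w(z)|$;
- $\int_{[y,z]}|e(w)|\le\alpha^6$;
- $g(p,\omega)=0$ for all $p\in[y,z]\cap\Sigma$.

By (3.1), irregular pairs have probability $p_0\le C\alpha+Cc$. We choose $\alpha$ and $c$ so that $p_0<1/220$. Set

$$
X_1=\{\alpha^2\le|w|\le1\},\qquad X_2=\{\alpha^4\le|w|\le\alpha^{-2}\}.
$$

For a regular pair, $w\cdot\omega$ changes by at most $\alpha^6$ between $y$ and the first point of $\Sigma$, or between $y$ and $z$ if the pair is not blocked. This has three consequences for regular pairs.

1. If $y\in X_2$, the pair is not blocked. Otherwise $|w^\pm\cdot\omega|\in[\alpha^6,\alpha^{-3}]$ for one trace at the first point of $\Sigma$.
2. If $y\in X_1$, then $z\in X_2$.
3. If the pair is not blocked and $|w(y)|\le1<|w(z)|$, then $y\in X_1$.

Suppose that $F=\frac12$. By 3, $\Pr(y\in X_1)\ge\frac14-\frac1{10}-p_0\ge\frac1{10}$. By 2 and independence, $\Pr(z\notin X_2)\le10p_0$. By 1, $V\le11p_0<\frac1{20}$. This contradiction proves (3.2).

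*Step 3: a locally constant function.* Let $Y$ be the set of $x\in B_1\setminus\Sigma$ for which some $r\le R$ has $V\in[\frac1{20},\frac1{10}]$ and $F=\frac12$. It is closed in $B_1\setminus\Sigma$. By (3.2) and Vitali's lemma, it is covered by open balls $B^i$ whose radii $r_i\le5R$ satisfy $\sum r_i^{d-1}\le C\delta$.

For large $k$ we have $V(x,R)>\frac1{10}$ for all $x\in B_1$. Indeed, $y$ and $z$ lie on opposite sides of $\{y_d=0\}$ with probability at least $\frac49$. For such pairs, $|(w(y)-w(z))\cdot\omega|\to|a\cdot\omega|$ and $\int_{[y,z]}|e(w)|\to0$ in probability, uniformly in $x$. So the proportion of them that is blocked tends to one.

Take a smooth $\Theta$ equal to $0$ on $[0,\frac1{20}]$ and to $1$ on $[\frac1{10},1]$, and define

$$
\psi(x)=\int_0^R1_{\{F(x,r)>1/2\}}\,\partial_r\Theta(V(x,r))\,dr .
$$

Let $x_0\notin Y\cup\Sigma$. The compact set $\{r:V(x_0,r)\in[\frac1{20},\frac1{10}]\}$ is covered by the interiors of finitely many disjoint intervals $[a_i,b_i]\subset(0,R)$ on which $F(x_0,\cdot)\ne\frac12$. The same intervals serve for all $x$ near $x_0$. Thus $\psi(x)$ is a fixed sum of terms $\Theta(V(x,b_i))-\Theta(V(x,a_i))$, each constant near $x_0$. Hence $\psi$ is locally constant on $B_1\setminus(Y\cup\Sigma)$.

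Set $A=\{\psi\ne1\}\setminus\bigcup B^i$. On each compact subset of $B_1\setminus\Sigma$, finitely many balls cover $Y$. Lower semicontinuity therefore gives

$$
P(A;B_1\setminus\Sigma)\le\sum_i\mathcal H(\partial B^i)\le C\delta .
$$

Since $\mathcal H(\Sigma)<\infty$, Federer's criterion shows that $A$ has finite perimeter.

*Step 4: the limit.* Fix $r_0>0$. By (3.1) and Vitali's lemma, the points $x$ with $V(x,r)\ge\frac1{20}$ for some $r\le r_0$ have volume at most $CNr_0$. Consider any other $x$ with $|x_d|\ge r_0$. Since $0<\tau<|a|$, the function $F$ converges to the volume fraction of the lower half-space, uniformly for $r\in[r_0,R]$. So for large $k$, $F-\frac12$ has the sign of $-x_d$ on this interval. Hence $\psi(x)=1$ if $x_d<0$, and $\psi(x)=0$ if $x_d>0$. The balls $B^i$ have volume at most $C\delta$, and $r_0$ is arbitrary. This proves the convergence of $A_k$ up to $C\delta$.

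Finally, if $w=0$ on $\{y_d<c_k\}$ and $x_d<c_k$, then $F(x,r)>\frac12$ for all $r$. Thus $\psi(x)=1$ and $x\notin A$. □

### 3.2 Compactness and Lower Bound

**Theorem 3.2.** *Let $\epsilon_n\to0$, $\epsilon_n/\beta_n\to0$, $h_n/\epsilon_n\to0$ and $\lambda_n\to1$. Let $(\rho_n,u_n,s_n)$ be feasible for $\mathcal P(\epsilon_n,\beta_n,\lambda_n,h_n)$, with bounded cost. Then a subsequence converges to an admissible design $(E,u)$, the stresses $s_n$ converge weak-\* to $\mathbf Ce(u)$, and*

$$
J(E,u)\le\liminf M_{\epsilon_n}(\rho_n).
$$

*Proof.* We may assume that the costs converge.

*Step 1: compactness.* With $E_n^c=\{\rho_n>c\}$, Young's inequality and the coarea formula give

$$
P^{\epsilon_n}(\rho_n)\ge\int_0^1\sqrt{2W(c)}\,P(E_n^c;\Omega)\,dc .\tag{3.3}
$$

Choose levels in $(\frac14,\frac34)$ whose indicator functions $\chi_n$ have bounded variation, uniformly in $n$. Then $|\rho_n-\chi_n|\le4W(\rho_n)$. The elementwise Poincaré inequality for $\chi_n$ gives $\|\bar\rho_n-\chi_n\|_1\le C(\epsilon_n+h_n)$. Hence the measures

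$$
\mu_n=|D\chi_n|+\epsilon_n^{-1}|\bar\rho_n-\chi_n|\,dx
$$

are bounded. Along a subsequence, $\rho_n\to1_E$ in $L^1$, $\mu_n\rightharpoonup\mu$ on $\overline\Omega$, and $s_n\to s$ weak-\*. We have $s\in K$, and $s=0$ off $E$. Testing with interpolants of smooth fields that vanish near $\Gamma_D$ shows, by density, that $s$ carries $\mathbf t$.

For each $c\in(0,1)$, (1.1) yields

$$
\int_{E_n^c}|\mathbf Ce(u_n)-s_n|\le\frac C{\beta_n}\int_{E_n^c}(1-\bar\rho_n)\le\frac Cc\,\frac{\epsilon_n}{\beta_n}\to0 .\tag{3.4}
$$

Thus (C) applies to $\chi_nu_n$. Its limit $u\in SBD(\Omega)$ takes values in $U$, vanishes off $E$, and satisfies $\mathbf Ce(u)=s$. Moreover, $\rho_nu_n\to u$.

*Step 2: the cost.* This is the slicing argument of [9, 14]. Let $m=1$ on $(\Omega\cap\partial^*E)\cup\Gamma_b$, $m=2$ on $\Gamma_c$, and $m=0$ elsewhere. By (3.3) and Fatou's lemma, it suffices to prove for each $c$ that

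$$
\liminf P(E_n^c;\Omega)\ge\int m\,d\mathcal H .
$$

Pass to a subsequence attaining a finite lower limit, along which the perimeter measures converge to $\mu^c$ on $\overline\Omega$. Fix a unit vector $\xi$ that is not orthogonal to the jump of $u$, or to its trace on $\Gamma_b$, at $\mathcal H$-a.e. point of $\Gamma$. Almost every $\xi$ has this property.

After a further extraction, $1_{E_n^c}\to1_E$, $1_{E_n^c}u_n\to u$ and the convergence (3.4) hold in $L^1$ on almost every line parallel to $\xi$. On such a line, $u_n\cdot\xi$ is absolutely continuous and vanishes at endpoints in $\Gamma_D$. On any interval $I\subset E_n^c$ it oscillates by at most $C|I|+o(1)$. For large $n$, the slice of $E_n^c$ therefore has

- a jump near each jump of the slice of $E$;
- a gap, hence two jumps, near each point of $\Gamma_c$;
- a jump near each endpoint in $\Gamma_b$.

The slicing theorems [2, 4] and Fatou's lemma give $\mu^c(\overline O)\ge\int_Om\,|\nu\cdot\xi|\,d\mathcal H$ for every open $O\subset\mathbb R^d$. Hence $\mu^c\ge m|\nu\cdot\xi|\mathcal H$. Taking the supremum over a countable dense set of directions gives $\mu^c\ge m\mathcal H$.

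*Step 3: blow-up at a crack.* It remains to prove $s\nu=0$ on $\Gamma$. At $\mathcal H$-a.e. $x_0\in\Gamma$, the formula (T) holds, $E$ has density one relative to $\Omega$, $u$ has one-sided limits, and $\limsup_{r\to0}r^{1-d}\mu(B(x_0,r))<\infty$. Fix such a point, and choose coordinates with $\nu=e_d$.

If $x_0\in\Gamma_c$, subtract the lower trace of $u$ at $x_0$ from $u_n$. If $x_0\in\Gamma_b$, we may assume that near $x_0$ the boundary is flat, contained in $\Gamma_D$ and disjoint from $\Gamma_N$. In that case extend $u_n,s_n$ by zero and $\bar\rho_n,\chi_n$ by even reflection.

Fix $\varphi\in C_c^\infty(B_1)$ with $\int_{\{y_d=0\}}\varphi=1$. Let $r_k\to0$, choose $n_k$ large enough, and substitute $x=x_0+r_ky$. Denote the resulting fields by $\rho_k$ (obtained from $\bar\rho_{n_k}$), $\chi_k$, $u_k$ and $s_k$. Denote by $\epsilon_k,\beta_k,h_k$ the parameters divided by $r_k$. We can arrange that $\epsilon_k$, $\epsilon_k/\beta_k$ and $h_k/\epsilon_k$ tend to zero, and that on $B'=B_{R+3}$

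$$
\begin{gathered}
|D\chi_k|(B')+\epsilon_k^{-1}\|\rho_k-\chi_k\|_{L^1(B')}\le N,\\
|s_k|\le C\rho_k,\qquad |e(u_k)|\le Cr_k+C(1-\rho_k)/\beta_k,\\
\rho_k\to1,\qquad u_k\to a1_{\{y_d>0\}}\ \text{ in }L^1,\quad a\ne0,\\
\int_{y_d>0}s_k\nabla\varphi\to-(s\nu)(x_0).
\end{gathered}\tag{3.5}
$$

Set

$$
\tilde\rho_k=\rho_k*\vartheta_{\epsilon_k},\qquad\tilde s_k=s_k*\vartheta_{\epsilon_k},\qquad v_k=(u_k*\vartheta_{\epsilon_k})(\cdot-3\epsilon_ke_d).
$$

The first line of (3.5) gives

$$
\int_B|\nabla\tilde\rho_k|\le CN,\qquad\int_B\tilde\rho_k(y)\,(1-\rho_k(y+z))\,dy\le CN\epsilon_k\quad\text{for }|z|\le4\epsilon_k .
$$

Fix $c_0\in(0,\frac12)$. By the coarea formula there is a regular value $c_k\in(c_0,\frac12)$ such that $\Sigma_k=B\cap\{\tilde\rho_k=c_k\}$ satisfies

$$
c_k\,\mathcal H(\Sigma_k)\le\frac{CN}{\log(1/2c_0)} .\tag{3.6}
$$

With $D_k=B\cap\{\tilde\rho_k>c_k\}$ we have

$$
\int_{D_k}|e(v_k)|\le Cr_k+\frac{CN}{c_0}\frac{\epsilon_k}{\beta_k}\to0 .
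$$

Thus Lemma 3.1 applies to $w_k=1_{D_k}v_k$ and yields sets $A_k$. In the boundary case, $A_k\subset\{y_d\ge2\epsilon_k\}$.

*Step 4: the traction.* The function $\psi_k=(\varphi1_{A_k})*\vartheta_{\epsilon_k}$ vanishes on the rescaled boundary. Test the equilibrium equation with constant vectors times $\psi_k$, or with their interpolants. The interpolation error is at most

$$
Ch_k\int\sup_{B(y,h_k)}|D^2\psi_k|\,dy\le C\frac{h_k}{\epsilon_k}\,|D(\varphi1_{A_k})|(\mathbb R^d)\to0 .
$$

Consequently, with $\nu_{A_k}$ the inner normal,

$$
o(1)=\int s_k\nabla\psi_k=\int_{A_k}\tilde s_k\nabla\varphi+\int_{\partial^*A_k}\varphi\,\tilde s_k\nu_{A_k}\,d\mathcal H .
$$

The first term tends to $-(s\nu)(x_0)$. On $\Sigma_k$ we have $|\tilde s_k|\le Cc_k$, and the rest of $B_1\cap\partial^*A_k$ has vanishing measure. By (3.6), $|(s\nu)(x_0)|\le CN/\log(1/2c_0)$. Letting $c_0\to0$ completes the proof. □

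## 4 Approximation of Admissible Designs

### 4.1 Local Modification of the Stress

For $0<b<a<\frac14$ let

$$
Q=(-1,1)^d,\qquad Q_a=[-1+a,1-a]^d,\qquad S=[-1+a,1-a]^{d-1}\times[-b,b].
$$

We write $Q(x,r)$, $Q_a(x,r)$ and $S(x,r)$ for the copies centered at $x$ and scaled by $r$. If a normal $\nu$ is given at $x$, they are rotated so that $e_d$ becomes $\nu$.

**Lemma 4.1.** *Let $s$ carry a load and take values in a compact convex set $K'\ni0$. Given $a\in(0,\frac14)$ and $\delta>0$, there is $b\in(0,a)$ with the following property. In each of the cases below, and for all small $r$, one can change $s$ in $Q(x,r)\cap\Omega$ to a field $s'$ that carries the same load and satisfies $\operatorname{dist}(s',K')\le\delta$.*

*(i) The limit in (T) is zero at $x$. Moreover, either $x\in\Omega$, or $x\notin\Gamma_N$ is interior to a flat piece of $\Gamma_D$. Then one can achieve $s'=0$ on $S(x,r)$.*

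*(ii) The point $x\in\Omega$ is a Lebesgue point of $s$. Then one can achieve $|s'-s(x)|\le\delta$ on $Q_a(x,r)$.*

*Proof.* Extend $s$ and the test functions by zero outside $\Omega$, and let $s_r$ be the stress in the coordinates of $Q$. Take $\varphi\in C_c^\infty(Q;[0,1])$ equal to one near $Q_a$. In case (i), pull the two sides apart by setting

$$
\hat s(y)=\sum_\pm\big((s_r1_{\{\pm y_d>0\}})*\vartheta_b\big)(y\mp2be_d).
$$

The two terms have disjoint supports. So $\hat s\in K'$, and $\hat s=0$ for $|y_d|\le b$. By (T), the divergences of $s_r1_{\{\pm y_d>0\}}$ tend to zero as distributions. Hence $\operatorname{div}\hat s\to0$ uniformly on $Q$ as $r\to0$, for fixed $b$.

Since $\int s_r:e(\varphi v)=0$, we have

$$
\ell(v):=\int_Q\varphi(\hat s-s_r):e(v)=-\int_{Q\setminus S}\varphi\,v\cdot\operatorname{div}\hat s-\int_Q(\hat s-s_r):(v\otimes\nabla\varphi).\tag{4.1}
$$

In the interior case we subtract from $v$ its projection onto rigid motions on $Q\setminus Q_a$, which does not change $\ell(v)$. In the boundary case $v$ vanishes on the lower half of $Q$. In both cases (KP) holds with zero rigid motion on the connected Lipschitz domains $Q\setminus Q_a$ and $Q\setminus S$.

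Put $f=v\otimes\nabla\varphi$, which is supported in $Q\setminus Q_a$. The last term of (4.1) is bounded by

$$
C\sup_{|z|\le3b}\|f(\cdot+z)-f\|_1 .
$$

By the compact embedding in (KP), this is at most $\frac\delta2\|e(v)\|_{L^1(Q\setminus Q_a)}$ for all $v$, once $b$ is small. This choice of $b$ does not depend on $x$ or $r$. For small $r$, the other term is at most $\frac\delta2\|e(v)\|_{L^1(Q\setminus S)}$.

By (HB), $\ell$ is represented by a field $\tau$ with $|\tau|\le\delta1_{Q\setminus S}$. Then

$$
s'=(1-\varphi)s_r+\varphi\hat s-\tau
$$

has the required properties.

In case (ii), take $\hat s\equiv s(x)$. Only the last term of (4.1) remains. It is at most $C\|s_r-\hat s\|_{L^d(Q)}\|e(v)\|_{L^1(Q)}$, and we conclude in the same way. □

### 4.2 Opening the Cracks

We next replace an admissible design by a smooth body $G$ together with a remainder of small perimeter. Equilibrium and the stress bound hold exactly, while Hooke's law holds up to a small error in $L^1$.

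**Proposition 4.2.** *Let $(E,u)$ be admissible, $\lambda\in(0,1)$, $\lambda'=(1+\lambda)/2$ and $\eta>0$. There exist*

- *a bounded smooth open set $G\supset\Gamma_N$ with $\mathcal H(\partial G\cap\partial\Omega)=0$;*
- *a set $F$ of finite perimeter with $G\cap\Omega\subset F\subset\Omega$;*
- *a field $u'\in C^\infty(\overline\Omega;U)$ vanishing on $\Gamma_D$;*
- *a stress $s'\in\lambda'K$ that carries $\lambda\mathbf t$ and vanishes off $F$;*
- *a nonnegative function $w\in C^\infty(\overline\Omega)$,*

*such that*

$$
\gamma|F|+c_WP(G;\Omega)\le J(E,u)+\eta,\tag{4.2}
$$

$$
P(F;\Omega\setminus\overline G)+\int_Fw+|F\triangle E|+\|1_Fu'-\lambda u\|_1\le\eta,\tag{4.3}
$$

$$
|\mathbf Ce(u')-s'|\le w\ \text{ on }G\cap\Omega,\qquad\max_{\xi\in K}|\mathbf Ce(u')-\xi|\le w\ \text{ on }\Omega\setminus G .\tag{4.4}
$$

*Proof.* It suffices to obtain errors $C\eta$ for small $\eta$, with $C$ depending only on the data and on $(E,u)$. Fix $\delta\le\eta$ with $\lambda(K+\overline B_{2\delta})\subset\lambda'K$, and let $s=\mathbf Ce(u)$.

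*Step 1: extension of the displacement.* Extend $u$ by zero, and take $\partial^*E$ in $\mathbb R^d$. Let $u^\flat$ be the inner trace of $u$ on $\partial^*E$, and zero on $\Gamma_D\setminus\partial^*E$. Choose $g\in C_c^\infty(\mathbb R^d;U)$ with

$$
\int_{\partial^*E\cup\Gamma_D}|g-u^\flat|\,d\mathcal H\le\eta .
$$

Then $\tilde u=u+(1-1_E)g$ belongs to $SBD(\mathbb R^d)$ and takes values in $U$. Its jump outside $\Gamma_c$ has integral at most $\eta$, and so has each of its two traces on $\Gamma_D\setminus\Gamma_b$. Put $\eta_1=\eta/(1+\|\nabla g\|_\infty)$.

*Step 2: slits.* Take $a=\eta$, and $b$ from Lemma 4.1. Let the *core* of $S$ be $(-1+2a,1-2a)^{d-1}\times(-b/2,b/2)$. At $\mathcal H$-a.e. $x\in\Gamma$, the set $\Gamma$ has an approximate tangent plane and $E$ has density one relative to $\Omega$. So there are arbitrarily small $r$ for which Lemma 4.1(i) applies and

- the core of $S(x,r)$ contains at least $(1-Ca)(2r)^{d-1}$ of the measure of $\Gamma_c$ if $x\in\Gamma_c$, or of $\Gamma_b$ if $x\in\Gamma_b$;
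- $\mathcal H(\Gamma\cap\overline{Q(x,r)})\le(1+a)(2r)^{d-1}$;
- $\mathcal H(\Omega\cap\partial Q(x,r)\setminus E^1)\le ar^{d-1}$.

By the Morse covering theorem [16], finitely many disjoint closed cubes $Q_j$ of this kind cover $\Gamma$ up to measure $\eta$. We choose them disjoint from $\Gamma_N$ and of total volume at most $\eta_1$. Let $S_j$ be their slits and $O$ the union of the cores. Then $\mathcal H(\Gamma\setminus O)\le C\eta$.

The trace of $1_E$ equals one a.e. on $\Gamma_N$. Indeed, where it is zero, (T) would give $\mathbf t=0$. Hence $N_r=\{\operatorname{dist}(\cdot,\Gamma_N)<r\}$ satisfies $|\Omega\cap N_r\setminus E|=o(r)$. By the coarea formula we can fix $r$ such that $N_r$ misses the cubes, $|N_r|\le\eta_1$, and $\mathcal H(\Omega\cap\partial N_r\setminus E^1)\le\eta$. Define

$$
E_1=\Omega\cap\Big(E\cup N_r\cup\bigcup_jQ_j\Big)\setminus\bigcup_jS_j .
$$

An interior slit has two large faces in $\Omega$, and a boundary slit has one. Since $b<a$, it follows that

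$$
P(E_1;\Omega)\le P(E;\Omega)+2\mathcal H(\Gamma_c)+\mathcal H(\Gamma_b)+C\eta .
$$

Applying Lemma 4.1(i) in each cube gives a stress $s_1\in K+\overline B_\delta$. It carries $\mathbf t$, vanishes off $E_1$, and satisfies $\|s_1-s\|_1\le C\eta$.

*Step 3: the smooth body.* We use a one-sided approximation by level sets (cf. [13]). Extend $1_{E_1}$ to a compactly supported $f\in BV(\mathbb R^d;[0,1])$ with $|Df|(\partial\Omega)=0$ and $f=0$ on the slits. Let $G_n=\{f*\vartheta_{1/n}>c\}$.

If $c\in(0,\frac12)$ is small, the cone condition gives $\Gamma_N\subset G_n$ for large $n$. Also $G_n\cap O=\emptyset$ for large $n$. For almost every $c$, the sets $G_n$ are smooth, $\mathcal H(\partial G_n\cap\partial\Omega)=0$, and along a subsequence

$$
1_{G_n}\to1_{E_1}\ \text{ in }L^1(\Omega),\qquad P(G_n;\Omega)\to P(E_1;\Omega).
$$

This follows from Sard's theorem, the coarea formula and Fatou's lemma. On $\Omega\cap\partial^*E_1$ we have $f*\vartheta_{1/n}\to\frac12>c$, and therefore $P(E_1;\Omega\setminus G_n)\to0$.

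Take $G=G_n$ with $n$ large, and $F=E_1\cup(G\cap\Omega)$. Then (4.2) holds with error $C\eta$. Moreover, $P(F;\Omega\setminus\overline G)\le\eta$, $|F\triangle E|+|F\setminus G|\le C\eta_1$, and $F\cap O=\emptyset$.

*Step 4: the smooth displacement.* The compact set $Z=\overline\Omega\setminus O$ contains $F$. The jump of $\tilde u$ on $Z$ and its traces on $\Gamma_D\cap Z$ have integrals at most $C\eta$. The mollifications $u_n=\tilde u*\vartheta_{1/n}$ converge a.e. on $\Gamma_D$ to the mean of the two traces. So for large $n$,

$$
\int_Z|e(u_n)-e(\tilde u)|+\int_{\Gamma_D\cap Z}|u_n|\,d\mathcal H+\|u_n-\tilde u\|_1\le C\eta .
$$

Let $\zeta_r$ be a smooth cutoff with values in $[0,1]$ that vanishes near $\Gamma_D$, equals one at distance greater than $r$, and has $|\nabla\zeta_r|\le C/r$. Since $Z$ is closed,

$$
\limsup_{r\to0}\int_Z|\nabla\zeta_r|\,|u_n|\le C\int_{\Gamma_D\cap Z}|u_n|\,d\mathcal H .
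$$

Set $u'=\lambda\zeta_ru_n$ with $r$ small. As $\mathbf Ce(\tilde u)=s+(1-1_E)\mathbf Ce(g)$, the choice of $\eta_1$ gives

$$
\int_F|\mathbf Ce(u')-\lambda s|+\|1_Fu'-\lambda u\|_1\le C\eta .\tag{4.5}
$$

*Step 5: a smooth bound for the error.* Apply Lemma 4.1(ii) to $s_1$ in finitely many disjoint cubes $Q(x_i,r_i)\Subset G\cap\Omega$. Choose them so that the inner cubes $Q_a(x_i,r_i)$ exhaust $G\cap\Omega$ up to volume $C\eta$, and so that $|s_1-s_1(x_i)|$ has mean at most $\eta$ on each cube. Let $s'$ be $\lambda$ times the resulting stress. Define

$$
w_0=\begin{cases}|\mathbf Ce(u')-\lambda s_1(x_i)|+\delta&\text{in the interior of }Q_a(x_i,r_i),\\ |\mathbf Ce(u')|+\max_K|\xi|+1&\text{elsewhere in }\overline\Omega.\end{cases}
$$

This function is upper semicontinuous and satisfies (4.4). By (4.5), $\int_Fw_0\le C\eta$. A smooth $w\ge w_0$ with $\int_\Omega(w-w_0)\le\eta$ completes the proof. □

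### 4.3 Phase Field and Discretization

The rough part $F\setminus G$ still carries stress. We now surround it with material where it is thick at scale $\epsilon$, and spread out its stress where it is thin.

**Theorem 4.3.** *Let $(E,u)$ be admissible, $\lambda\in(0,1)$ and $\eta>0$. There is $\delta>0$ such that, whenever $\epsilon,\beta\in(0,\delta]$ and $0\le h\le\delta\epsilon$, problem $\mathcal P(\epsilon,\beta,\lambda,h)$ has a feasible point $(\hat\rho,\hat u,\hat s)$ with*

$$
M_\epsilon(\hat\rho)\le J(E,u)+\Big(1+\frac\beta\epsilon\Big)\eta,\qquad\|\hat\rho-1_E\|_1+\|\hat\rho\hat u-\lambda u\|_1\le\eta .
$$

*Proof.* Apply Proposition 4.2 with a tolerance $\eta'\le1$, to be chosen at the end. Constants $C$ may depend on the data, on $\lambda$ and on $J(E,u)$, but not on $\eta'$. Constants $C'$ may also depend on the objects of Proposition 4.2.

*Step 1: redistribution of the stress.* Choose a maximal $\epsilon$-separated set of points $x_j\in\overline\Omega$. Take a Lipschitz partition of unity $\varphi_j$ subordinate to the balls $B_j=B(x_j,2\epsilon)$, with $|\nabla\varphi_j|\le C/\epsilon$.

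For $v\in\mathcal V$, let $a_j$ be zero if $B_j$ meets $\Gamma_D$. Otherwise let $a_j$ be the projection of $v$ onto rigid motions on $\Omega\cap B_j$. Apply (KP) in local Lipschitz charts. There is $L\ge4$, depending only on the geometry, such that with $B_j^*=\Omega\cap B(x_j,L\epsilon)$

$$
\|v-a_j\|_{L^{d'}(\Omega\cap B_j)}+\epsilon^{d-1}\|a_i-a_j\|_{L^\infty(B_j)}\le C\|e(v)\|_{L^1(B_j^*)}\tag{4.6}
$$

whenever $B_i\cap B_j\neq\emptyset$.

Put $\theta_j=\epsilon^{-d}|F\cap B_j|$, and let $\theta>0$ be small. Call $j$ *thin* if $\operatorname{dist}(x_j,G)>L\epsilon$ and $\theta_j\le\theta$. Call a thin index *marginal* if its ball meets the ball of an index that is not thin. Define

$$
\varphi=\sum_{j\text{ thin}}\varphi_j,\qquad Tv=v-\sum_{j\text{ thin}}\varphi_j(v-a_j).
$$

Then $Tv\in\mathcal V$, and $Tv=v$ on $\Gamma_N\subset G$. Testing (2.1) for $s'$ with $Tv$ gives

$$
\lambda\int_{\Gamma_N}\mathbf t\cdot v=\int(1-\varphi)s':e(v)+\ell(v),\qquad
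\ell(v)=-\sum_{j\text{ thin}}\int_Fs':\big((v-a_j)\otimes\nabla\varphi_j\big).
$$

At a point of $B_i$ that lies only in balls of thin indices, we have $\sum_{j\text{ thin}}\nabla\varphi_j=0$. There we may replace $v$ by $a_i$ in the sum. At the other points only marginal indices contribute, and we use Hölder's inequality. With (4.6), this yields $|\ell(v)|\le\int b\,|e(v)|$, where

$$
b=C\sum_{j\text{ thin}}\theta_j1_{B_j^*}+C\theta^{1/d}\sum_{j\text{ marginal}}1_{B_j^*}.
$$

By (HB) there is $\tau$ with $|\tau|\le b$ such that $s_\epsilon=(1-\varphi)s'+\tau$ carries $\lambda\mathbf t$. The balls have bounded overlap. We can therefore fix $\theta$, depending only on the data and $\lambda$, so that

$$
s_\epsilon\in\lambda''K\ \text{ in }\Omega,\qquad s_\epsilon=s'\ \text{ in }G\cap\Omega,\qquad\lambda''=(1+\lambda')/2 .\tag{4.7}
$$

Take $\zeta\in C_c^\infty(B_{5L};[0,1])$ equal to one on $B_{4L}$, and set

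$$
m(y)=\epsilon^{-d}\int_F\zeta\big((z-y)/\epsilon\big)\,dz .
$$

Let $|x-y|\le\epsilon$ and $\operatorname{dist}(y,G)\ge4L\epsilon$. Suppose that some $x_j$ within $2L\epsilon$ of $x$ is not thin. Then $\theta_j>\theta$, and so $m(y)\ge\theta$. If there is no such index, then $\varphi(x)=1$ and no marginal $B_j^*$ contains $x$, so $|s_\epsilon(x)|\le Cm(y)$. In both cases,

$$
s_\epsilon(x)\in\lambda''\min\{1,\Lambda m(y)\}\,K\tag{4.8}
$$

for a large constant $\Lambda$ depending only on the data and $\lambda$.

*Step 2: the density.* Let $\rho^b=1-(1-\Lambda m)_+^2$, so that $\rho^b\ge\min\{1,\Lambda m\}$. Enlarge $\Lambda$ so that $F$ fills at most half of $\Omega\cap B(y,\epsilon)$ whenever $\Lambda m(y)<1$. At such points $y\in\Omega$, the Poincaré inequality in a local chart gives

$$
|F\cap B(y,5L\epsilon)|\le C\epsilon\,P\big(F;\Omega\cap B(y,L_1\epsilon)\big)
$$

for a geometric constant $L_1\ge5L$. At the other points $\rho^b=1$. Hence, a.e. in $\Omega$,

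$$
W(\rho^b)+\epsilon|\nabla\rho^b|+\epsilon^2|D^2\rho^b|\le C\min\big\{1,\ \epsilon^{1-d}P\big(F;\Omega\cap B(y,L_1\epsilon)\big)\big\}.\tag{4.9}
$$

By Fubini's theorem, the part of $P^\epsilon(\rho^b)$ over $\{\operatorname{dist}(\cdot,G)>L_1\epsilon\}$ is at most $CP(F;\Omega\setminus\overline G)\le C\eta'$.

Let $q$ be the optimal profile. It equals $(1+\cos\sqrt2r)/2$ on $[0,\pi/\sqrt2]$, one to the left and zero to the right. Put

$$
\rho^a=q\big(\epsilon^{-1}\operatorname{dist}(\cdot,G)-L_1\big),\qquad\rho^0=1-(1-\rho^a)(1-\rho^b).
$$

As in [19], $P^\epsilon(\rho^a)\to c_WP(G;\Omega)$. Moreover, $\rho^0\to1_F$ in $L^1(\Omega)$, and

$$
W(\rho^0)\le W(\rho^a)+W(\rho^b)1_{\{\rho^a<1\}},\qquad|\nabla\rho^0|\le|\nabla\rho^a|+|\nabla\rho^b|1_{\{\rho^a<1\}} .
$$

Together with (4.2), this gives

$$
\limsup_{\epsilon\to0}M_\epsilon(\rho^0)\le J(E,u)+C\sqrt{\eta'} .
$$

Finally, set $w_1=w+\eta'$ and $\rho=(1-\beta w_1)\rho^0$, with $\beta$ so small that $\beta w_1\le1-\lambda''$. By (4.7) and (4.8),

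$$
s_\epsilon(x)\in\rho(y)K\quad\text{for }|x-y|\le\epsilon,\qquad\qquad1-\rho\ge\beta w_1 .\tag{4.10}
$$

By (4.4) and (4.7), $|\mathbf Ce(u')-s_\epsilon|\le w$. So $(\rho,u',s_\epsilon)$ is feasible for $h=0$. Since

$$
W(\rho)\le W(\rho^0)+\beta w_1\rho^0,\qquad|\nabla\rho|\le|\nabla\rho^0|+C'\beta,
$$

we obtain, for all small $\epsilon$ and $\beta$,

$$
M_\epsilon(\rho)\le J(E,u)+C\sqrt{\eta'}+C\frac\beta\epsilon\,\eta' .\tag{4.11}
$$

*Step 3: finite elements.* Let $0<h\le\epsilon$. Let $\rho_h$ and $u_h$ be the nodal interpolants of $\rho$ and $u'$, and let $s_h$ be the elementwise mean of $s_\epsilon$. Discrete test functions have piecewise constant strain, so $s_h$ satisfies the discrete equilibrium equation.

Let $x$ be a point and $y$ a vertex of the same element. For small $h$, (4.10) gives $s_\epsilon(x)\in\rho(y)K$ and

$$
|\mathbf Ce(u_h)(x)-s_\epsilon(x)|\le w(x)+C'h\le w_1(y)\le(1-\rho(y))/\beta .
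$$

Averaging over $x$ and over the vertices proves the discrete form of (1.1).

By (4.9) and the form of $\rho^a$,

$$
\|D^2\rho\|_\infty\le C'\epsilon^{-2},\qquad\sum_T|T|\,\|D^2\rho\|_{L^\infty(T)}\le C'\epsilon^{-1},
$$

where the sum runs over the elements. The standard interpolation estimates then yield

$$
\epsilon^{-1}\|\rho_h-\rho\|_1+\epsilon\|\nabla(\rho_h-\rho)\|_2^2\le C'(h/\epsilon)^2 .
$$

Thus (4.11) persists for $\rho_h$ if $h/\epsilon$ is small. The $L^1$ estimates follow from (4.3). It remains to choose $\eta'$ small, and then $\delta$. □

## 5 Existence and Convergence

### 5.1 Continuation in the Parameters

**Theorem 5.1.** *Assume that an admissible design exists.*

*(a) The functional $J$ attains its minimum $m_*$ over the admissible designs.*

*(b) There is a positive function $\epsilon_0(\kappa,\lambda)$, defined for $\kappa\ge1$ and $\lambda\in(0,1)$, with the following property. Let*

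$$
\kappa_n\to\infty,\qquad\lambda_n\to1,\quad\lambda_n<1,\qquad\beta_n=\kappa_n\epsilon_n,\qquad\max\{\epsilon_n,h_n/\epsilon_n\}\le\epsilon_0(\kappa_n,\lambda_n).
$$

*Then the problems $\mathcal P(\epsilon_n,\beta_n,\lambda_n,h_n)$ $\Gamma$-converge to the sharp-interface problem. That is, the conclusions of Theorem 3.2 hold, and every admissible design $(E,u)$ is a limit of feasible points whose costs tend to $J(E,u)$.*

*In particular, the optimal values tend to $m_*$. Every sequence of minimizers, or of minimizers up to a vanishing error, has a subsequence converging to an optimal admissible design. Along it the stresses converge weak-\*.*

*Proof.* (a) Let $(E_i,u_i)$ be a minimizing sequence. Apply Theorem 4.3 to $(E_i,u_i)$ with $\lambda=i/(i+1)$, $\eta=i^{-2}$, $h=0$, $\beta=i\epsilon$ and $\epsilon\le1/i$ small enough. The costs of the resulting feasible points have upper limit at most $\inf J$. Theorem 3.2 provides an admissible design of at most this cost.

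(b) Choose admissible designs $(E_i,u_i)$, $i\in\mathbb N$, such that the triples $(1_{E_i},u_i,J(E_i,u_i))$ are dense among all such triples in $L^1\times L^1\times\mathbb R$. Let $\delta_i(\kappa,\lambda)\le1$ be the threshold of Theorem 4.3 for $(E_i,u_i)$, $\lambda$ and $\eta=\kappa^{-2}$. Define

$$
\epsilon_0(\kappa,\lambda)=\kappa^{-2}\min_{i\le\kappa}\delta_i(\kappa,\lambda).
$$

The hypotheses of Theorem 3.2 then hold, and $\beta_n\to0$. For every $i\le\kappa_n$, Theorem 4.3 gives a feasible point of cost at most $J(E_i,u_i)+2/\kappa_n$. Its distance from $(E_i,u_i)$ is at most $\kappa_n^{-2}+C(1-\lambda_n)$.

Given $(E,u)$, choose indices $i_n\le\kappa_n$ whose triples converge to that of $(E,u)$. This yields a recovery sequence. The remaining assertions follow from the two bounds and compactness. □

The reduction of the load is usually unnecessary for the convergence of minimizers. Let $m_*(\mu)$ be the optimal value for the load $\mu\mathbf t$. Scaling $u$ shows that $m_*(\mu)$ is nondecreasing, so it is right-continuous for all but countably many $\mu$. Suppose that it is finite and right-continuous at $\mu=1$. Apply Theorem 4.3 to an optimal design for the load $(1+1/\kappa)\mathbf t$, with $\lambda=(1+1/\kappa)^{-1}$ and $\eta=\kappa^{-2}$. Then the statements on optimal values and minimizers hold with $\lambda_n=1$, for a suitable threshold $\epsilon_0(\kappa)$.

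### 5.2 Choice of the Parameters

The condition $\beta/\epsilon\to\infty$ cannot be dropped. Suppose that a stress $s$ with values in $\lambda_0K$, $\lambda_0<1$, carries $\mathbf t$. For $c=\|s\|_\infty$ and small $\beta$, the triple $(1-c\beta,\,0,\,s)$ is feasible. Its cost is at most $\gamma|\Omega|+c|\Omega|\beta/\epsilon$. If $\beta/\epsilon$ stays bounded, the limit has zero displacement and nonzero stress. For $U=\{0\}$ the relaxed optimal values even stay bounded although no admissible design exists.

The threshold $\epsilon_0$ is not explicit. For explicit parameters we can still compare the limit with all classical designs. Call an admissible design *regular* if

- $E=G\cap\Omega$ for a bounded Lipschitz open set $G$ with $\mathcal H(\partial G\cap\partial\Omega)=0$;
- $u=1_E\bar u$, where $\bar u\in H^1(\Omega;U)$ has bounded strain and vanishes on $\Gamma_D$.

**Proposition 5.2.** *Assume that a regular design exists. Let $h=0$, $\lambda_n\to1$ with $\lambda_n<1$, and $\epsilon_n\ll\beta_n\ll1-\lambda_n$. For instance, take $\beta=\epsilon^{1/2}$ and $\lambda=1-\epsilon^{1/4}$. Then minimizers subconverge to an admissible design whose cost does not exceed that of any regular design.*

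*Proof.* Fix a regular design. Let $d_G$ be the signed distance to $\partial G$, negative in $G$, and let $c=\|\mathbf Ce(\bar u)\|_\infty$. Take the displacement $\lambda\bar u$, the stress $\lambda1_E\mathbf Ce(\bar u)$, and

$$
\rho=q(d_G/\epsilon)\,\big(1-c\beta\min\{1,(1+d_G/\epsilon)_+\}\big).
$$

On $E$, Hooke's law is exact, and $\rho\ge1-c\beta\ge\lambda$ for large $n$. Off $E$ we have $1-\rho\ge c\beta$. So the triple is feasible.

The second factor changes the cost by $O(\beta)$, because it alters $\rho$ only on a layer of volume $O(\epsilon)$. The cost of $q(d_G/\epsilon)$ tends to $J(E,u)$, since the one-sided Minkowski content of a Lipschitz boundary equals its area. Theorem 3.2 gives the assertion. □

## 6 Conclusions

On polyhedral domains and for compact convex stress constraints, the relaxation of Burger and Stainko approximates a parameter-free elastic design problem in any dimension. This includes its finite element discretization. The limit problem admits traction-free cracks, and it has a solution whenever it is feasible. The analysis suggests a continuation in which $\beta$ decreases along with $\epsilon$, but more slowly.

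The convergence of optimal designs concerns global minimizers, and we have not obtained a rate for the threshold $\epsilon_0$. We also do not know whether $m_*$ equals the infimum over regular designs. Whenever it does, Proposition 5.2 gives convergence to an optimal design with explicit parameters.
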